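# CONDITIONAL DENSITY ESTIMATION AT A FIXED RESPONSE WITH MULTILEVEL NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of a conditional density at a fixed response value, with squared error averaged over the covariates. He, Gao, Zhu and Huang state the rate $n^{-2\beta/(2\beta+d)}\log^4 n$ for this problem over Hölder classes. We show that this rate is unattainable, and we determine the minimax exponent in a much larger family of models, where the density has the form $g(y,h(\mathbf x))$ with an unknown compositional feature map $h$. The exponent has three regimes. A single estimator, which fits penalized ReLU networks at every resolution of the response, attains it uniformly in $y$ without knowing the smoothness, the composition structure or the covariate distribution. The bounds match up to constants, except on one critical surface, where they differ by $\log^2 n$. We also prove that least squares on a kernel-smoothed response with a single bandwidth can lose a power of $n$, whatever function class is used.

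*Key words and phrases:* Adaptive estimation, Conditional density, Deep ReLU networks, Minimax rate, Multilevel regression.

## 1. Introduction

Let $(\mathbf X,Y)$ take values in $[0,1]^d\times[0,1]$, and let $f_*(y\mid\mathbf x)$ be the conditional density of $Y$ given $\mathbf X=\mathbf x$. To learn how the likelihood of a given outcome $y$ varies with the covariates, one estimates the function $f_*(y\mid\cdot)$ under the risk

$$\mathbb E\int\{\hat f(y\mid\mathbf x)-f_*(y\mid\mathbf x)\}^2\,dP_{\mathbf X}(\mathbf x).\tag{1.1}$$

He, Gao, Zhu and Huang (to appear) regress the kernel response $K_b(Y-y)=b^{-1}K\{(Y-y)/b\}$ on $\mathbf X$ with a deep network. For $\beta$-Hölder densities, their Theorem 1 and Corollary 2 bound (1.1) by $n^{-2\beta/(2\beta+d)}\log^4n$. Their Corollary 3 replaces $d$ by the dimension of a manifold that carries the covariates. They leave open the theory of an estimator that is normalized and covers all $y$ at once.

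The kernel response has variance of order $1/b$, and this factor is missing from their stochastic error. Fixing $y$ does not in general remove the cost of the response dimension. This raises the question of how large that cost is under the structural assumptions that make deep networks useful.

We answer this question for densities $f_*(y\mid\mathbf x)=g(y,h(\mathbf x))$. Suppose that $g$ has smoothness $\alpha$ in the response and $\gamma$ in the features, and that the features have intrinsic dimension $k$. Let $\rho$ be the ratio of dimension to effective smoothness in the hardest layer of $h$. We prove that the minimax rate is

$$n^{-2/(2+\kappa)},\qquad \kappa=\max\Big\{\frac1\alpha+\frac k\gamma,\ \ \frac1\alpha+\frac\rho\gamma,\ \ \rho\Big\},\tag{1.2}$$

up to a factor $\log^2n$ when the last two terms tie for the maximum. The paper makes four contributions.

1. We prove upper and lower bounds for (1.2). The upper bound holds with the supremum over $y$ inside the expectation. It is attained adaptively by an estimator that is nonnegative and integrates to one.

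2. Under the assumptions of He et al., we obtain the exact rate $n^{-2\beta/(2\beta+d+1)}$ and its manifold version, with no logarithmic factor. This corrects their bounds.

3. We show when the rate $n^{-2\beta/(2\beta+d)}$ can be recovered. If $g$ and $h$ are $\beta$-Hölder and $\beta>d/(d-1)$, it suffices that $h$ reduce the dimension by one.

4. In that same model, we prove that least squares with one compactly supported kernel and one deterministic bandwidth cannot improve on $n^{-2\beta/(2\beta+d+1)}$.

Section 2 fixes notation, and Section 3 defines the model and the estimator. Section 4 gives the rates, and Section 5 treats single-bandwidth estimators. Sections 6 and 7 discuss earlier work and open points. All proofs are in the Supplementary Material that follows.

## 2. Preliminaries

### 2.1 Notations and Definitions

We observe $n\ge3$ independent copies of $(\mathbf X,Y)$, and $\mathbb E_n$ denotes the sample mean. The law $P_{\mathbf X}$ has support $\mathbb S_{\mathbf X}$ and need not have a density. We write $\|\cdot\|_2$ for the $L_2(P_{\mathbf X})$ norm and put

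$$\|f\|_{\infty,2}=\sup_{y\in[0,1]}\|f(y\mid\cdot)\|_2.$$

Constants $c$, $C$, and those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on fixed parameters of the model and the estimator. They never depend on $n$, on the resolution level, or on the distribution within the model. Two constants $A\ge1$ and $B\ge2$ are fixed throughout.

**Definition 1** (Hölder class). For $s>0$, let $s_0=\lceil s\rceil-1$. A function on a unit cube belongs to $\mathcal H^s$ if its partial derivatives of orders $0,\dots,s_0$ are bounded by $B$, and those of order $s_0$ are $(s-s_0)$-Hölder with constant $B$.

**Definition 2** (Dimension). A set has dimension at most $t$ if, for every integer $j\ge0$, it can be covered by at most $A2^{jt}$ closed cubes of side $2^{-j}$.

### 2.2 ReLU Feedforward Neural Networks

Let $\sigma(z)=\max(z,0)$. For $W\ge d$ and $T\ge1$, let $\mathcal F(W,T)$ consist of the ReLU networks on $[0,1]^d$ with $T$ hidden layers of width $W$. All weights and biases lie in $[-2,2]$, and the output is clipped to $[-B,B]$. Put

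$$\Delta(W,T)=W^2T\{T\log(2W)+\log n\}.$$

Let $\mathcal F$ be the union of these classes. For nonzero $\phi\in\mathcal F$, let $\Delta(\phi)$ be the smallest $\Delta(W,T)$ such that $\phi\in\mathcal F(W,T)$. We set $\Delta(0)=0$.

## 3. Method

### 3.1 A Multilevel Regression View

We assume that the covariates act on the response through a feature map.

**Assumption 1.** We have $f_*(y\mid\mathbf x)=g(y,h(\mathbf x))$, where $h:[0,1]^d\to[0,1]^{d_q}$. For all $\mathbf u\in[0,1]^{d_q}$ and $y\in[0,1]$, we have $g(\cdot,\mathbf u)\in\mathcal H^\alpha$ and $g(y,\cdot)\in\mathcal H^\gamma$. The set $h(\mathbb S_{\mathbf X})$ has dimension at most $k>0$.

**Assumption 2.** We have $h=h_q\circ\cdots\circ h_1$, where $h_l:[0,1]^{d_{l-1}}\to[0,1]^{d_l}$ and $d_0=d$. Each coordinate of $h_l$ is an $\mathcal H^{\beta_l}$ function of a subset of its inputs. The projection of $h_{l-1}\circ\cdots\circ h_1(\mathbb S_{\mathbf X})$ onto those inputs has dimension at most $t_l>0$. If $q=0$, then $h$ is the identity.

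Let $\mathcal P$ be the set of laws of $(\mathbf X,Y)$ that satisfy both assumptions with given parameters. Define

$$\beta_l^*=\beta_l\prod_{l'>l}(\beta_{l'}\wedge1),\qquad \rho=\max_{1\le l\le q}\frac{t_l}{\beta_l^*},$$

with $\rho=0$ if $q=0$. The three terms in (1.2) are denoted by

$$\kappa_1=\frac1\alpha+\frac k\gamma,\qquad\kappa_2=\frac1\alpha+\frac\rho\gamma,\qquad\kappa_3=\rho.$$

**Remark 1.** The Hölder and manifold models of He et al. are contained in the case $q=0$, $\alpha=\gamma=\beta$. Assumption 2 covers the compositions of Schmidt-Hieber (2020), in which a component has at most $t_l$ inputs. The formulation through covering dimension follows Nagler and Langer (2026). Location-scale models, multi-index models and mixtures with covariate-dependent parameters all have the form $g(y,h(\mathbf x))$.

We expand the density in the multiwavelets of Alpert (1993). Fix an integer $M\ge1$. Let $\mathcal V_j$ be the space of functions that are polynomials of degree less than $M$ on each dyadic subinterval of $[0,1]$ of length $2^{-j}$. The intervals are half-open, except for the last one.

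Rescale the argument of a fixed orthonormal basis of $\mathcal V_1\ominus\mathcal V_0$ to each of these intervals. This gives an orthogonal basis $\{\psi_\lambda:\lambda\in\Lambda_j\}$ of $\mathcal V_{j+1}\ominus\mathcal V_j$. At level $j=0$, we also include an orthonormal basis of the mean-zero functions in $\mathcal V_0$. For $\lambda\in\Lambda_j$,

$$\int\psi_\lambda=0,\qquad 2^j\int\psi_\lambda^2=1,\qquad 2^j\int|\psi_\lambda|\le1,\qquad\|\psi_\lambda\|_\infty\le C_M.\tag{3.1}$$

At most $2M$ functions of each level are nonzero at any given $y$. Define

$$Z_\lambda=2^j\psi_\lambda(Y),\qquad\theta_\lambda(\mathbf x)=\mathbb E(Z_\lambda\mid\mathbf X=\mathbf x).$$

Thus $Z_\lambda$ is a kernel response with bandwidth $2^{-j}$, for a kernel with integral zero. The orthogonal projection of $f_*(\cdot\mid\mathbf x)$ onto $\mathcal V_J$ is

$$f_J(y\mid\mathbf x)=1+\sum_{j<J}\sum_{\lambda\in\Lambda_j}\theta_\lambda(\mathbf x)\psi_\lambda(y).$$

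**Lemma 1.** *Let Assumption 1 hold with $\alpha\le M$, and put $a_j=2^{-j\alpha}$. Then $\|f_J-f_*\|_{\infty,2}\lesssim a_J$. For $\lambda\in\Lambda_j$, we have $\theta_\lambda=G_\lambda\circ h$, where $G_\lambda\in\mathcal H^\gamma$ and $\|G_\lambda\|_\infty\lesssim a_j$. If $\gamma>1$, then*

$$\|\nabla G_\lambda\|_\infty\lesssim a_j^{1-1/\gamma}.\tag{3.2}$$

Inequality (3.2) is the reason for using several levels. Fine levels have noisy responses, but they are insensitive to the features, so a crude approximation of $h$ suffices. Coarse levels need an accurate approximation of $h$, and their responses have little noise.

### 3.2 Problem Formulation

Let $J=\lceil\log_2n\rceil$, and fix a penalty constant $\tau$. For $j<J$ and $\lambda\in\Lambda_j$, take a measurable minimizer

$$\hat\theta_\lambda\in\arg\min_{\phi\in\mathcal F}\Big[\mathbb E_n\{Z_\lambda-\phi(\mathbf X)\}^2+\tau\frac{2^j\Delta(\phi)}n\Big].\tag{3.3}$$

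The minimum is attained, because each $\mathcal F(W,T)$ is compact and only finitely many of them can compete with the zero function. Our estimator is

$$\hat f_n(y\mid\mathbf x)=\frac{\sigma\{\bar f_n(y\mid\mathbf x)\}}{\int_0^1\sigma\{\bar f_n(v\mid\mathbf x)\}\,dv},\qquad \bar f_n(y\mid\mathbf x)=1+\sum_{j<J}\sum_{\lambda\in\Lambda_j}\hat\theta_\lambda(\mathbf x)\psi_\lambda(y).\tag{3.4}$$

**Remark 2.** Since $\bar f_n(\cdot\mid\mathbf x)$ integrates to one, the denominator in (3.4) is at least one. The procedure uses only $B$, $M$ and $\tau$. No bandwidth has to be chosen, because the zero function is available at no cost in (3.3).

## 4. Convergence Analysis

### 4.1 Oracle Inequality for Error Decomposition

The results of this subsection need no smoothness.

**Lemma 2.** *Suppose that $f_*\le B$. There is a constant $\tau_0=\tau_0(M,B)$ such that, for $\tau\ge\tau_0$ and each $\lambda\in\Lambda_j$, with probability at least $1-4n^{-4}$,*

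$$\|\hat\theta_\lambda-\theta_\lambda\|_2^2\le\inf_{\phi\in\mathcal F}\Big\{3\|\phi-\theta_\lambda\|_2^2+4\tau\frac{2^j\Delta(\phi)}n\Big\}.$$

There is no remainder term. Taking $\phi=0$ therefore shows that levels that are too fine cost no more than their own size. From now on, $\tau\ge\tau_0$ is fixed.

**Theorem 1.** *Suppose that $f_*\le B$. With probability at least $1-8Mn^{-3}$,*

$$\|\hat f_n-f_*\|_{\infty,2}\lesssim\|f_J-f_*\|_{\infty,2}+\sum_{j<J}\max_{\lambda\in\Lambda_j}\inf_{\phi\in\mathcal F}\bigg[\|\phi-\theta_\lambda\|_2+\Big\{\frac{2^j\Delta(\phi)}n\Big\}^{1/2}\bigg].$$

The proofs are in Sections S2 and S3.

### 4.2 Approximation Error

To avoid logarithmic losses, we need networks whose complexity matches the entropy of a Hölder class on a low-dimensional set.

**Lemma 3.** *Let $F\in\mathcal H^s$ be defined on $[0,1]^D$, let $\mu$ be a probability measure on $[0,1]^D$, and let $r,p\in(0,1]$. Let $S\subset[0,1]^D$ be a closed set within distance $O(r)$ of a set of dimension at most $t>0$. There is a ReLU network $\phi$ with parameters in $[-2,2]$, width $O(1)$ and depth $O[r^{-t/2}+\log^2\{2/(rp)\}]$ such that*

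$$\mu\{\mathbf u\in S:|\phi(\mathbf u)-F(\mathbf u)|>Cr^s\}\le p.$$

Together with (3.2), this gives the cost of each coefficient function.

**Lemma 4.** *Let Assumptions 1–2 hold with $\alpha\le M$. Let $\lambda\in\Lambda_j$ and $0<\eta\le a_j$. Put $\delta=\eta^{1/\gamma}$ if $\gamma\le1$, and $\delta=\eta\,a_j^{1/\gamma-1}$ if $\gamma>1$. Then some $\phi\in\mathcal F$ satisfies*

$$\|\phi-\theta_\lambda\|_2\lesssim\eta,\qquad\Delta(\phi)\lesssim\eta^{-k/\gamma}+\delta^{-\rho}+\log^2n.$$

The proofs are in Sections S4 and S5.

### 4.3 Overall Error Bounds

Call the parameters *critical* if $\kappa_2=\kappa_3\ge\kappa_1$. The next two theorems are the main result.

**Theorem 2** (Upper bound). *For every model $\mathcal P$ with $\alpha\le M$ and noncritical parameters,*

$$\sup_{\mathcal P}\ \mathbb E\sup_{y\in[0,1]}\|\hat f_n(y\mid\cdot)-f_*(y\mid\cdot)\|_2^2\lesssim n^{-2/(2+\kappa)}.$$

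*For critical parameters, the bound holds with an additional factor $\log^2n$.*

**Theorem 3** (Lower bound). *Suppose that $k,t_1,\dots,t_q$ are integers with $k\le\min_{0\le l\le q}d_l$ and $t_l\le\min_{l'<l}d_{l'}$. If $q=0$, suppose that $k=d$. For every fixed $y_0\in[0,1]$ and all large $n$,*

$$\inf_{\tilde f}\sup_{\mathcal P}\ \mathbb E\|\tilde f-f_*(y_0\mid\cdot)\|_2^2\gtrsim n^{-2/(2+\kappa)},$$

*where the infimum is over all estimators. This holds even if $P_{\mathbf X}$ is known to be uniform and $1/2\le f_*\le3/2$.*

The proofs are in Sections S6 and S7. The dimension conditions in Theorem 3 only exclude dimensions that a narrow layer would make impossible.

**Remark 3.** The three exponents correspond to three tasks.

- $\kappa_1$ is the cost of learning $g$ from responses near $y_0$.
- $\kappa_2$ is the cost of learning a feature that affects the density only near $y_0$. At target error $\epsilon$, a fraction $\epsilon^{1/\alpha}$ of the sample is informative, and the feature is needed to accuracy $\epsilon^{1/\gamma}$.
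- $\kappa_3$ is the cost of learning $h$ to full accuracy from the whole sample.

**Remark 4.** Neither adaptation nor uniformity in $y$ costs a logarithm. At the levels that determine the rate, the network complexity is a power of $n$, which absorbs the $\log n$ in the union bound.

### 4.4 Hölder Classes and Low-dimensional Manifolds

We now return to the assumptions of He et al.

**Corollary 1.** *Let $\mathcal M$ be either $[0,1]^d$, with $d_{\mathcal M}=d$, or a fixed compact smooth submanifold of $[0,1]^d$ of dimension $d_{\mathcal M}\ge1$. Consider all laws with $\mathbb S_{\mathbf X}\subset\mathcal M$ and $f_*\in\mathcal H^\beta$ on $[0,1]^{d+1}$. For every $y_0\in[0,1]$,*

$$\inf_{\tilde f}\sup\mathbb E\|\tilde f-f_*(y_0\mid\cdot)\|_2^2\ \asymp\ \inf_{\tilde f}\sup\mathbb E\|\tilde f-f_*\|_{\infty,2}^2\ \asymp\ n^{-2\beta/(2\beta+d_{\mathcal M}+1)}.$$

*The estimator $\hat f_n$ attains this rate for every $\beta\le M$ and every such $\mathcal M$.*

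**Remark 5.** This rate is polynomially slower than $n^{-2\beta/(2\beta+d_{\mathcal M})}\log^4n$. Hence the rates in Corollaries 2 and 3 of He et al. cannot hold uniformly over their Hölder class, for any estimator. The same is then true of their Theorem 1, which implies those rates. The missing factor $1/b$ is the factor $2^j$ in Lemma 2.

## 5. The Limits of a Single Bandwidth

Restoring the factor $1/b$ does not make the single-bandwidth method optimal in structured models. Let $K$ be bounded and supported in $[-1,1]$, with $\int K=1$. It may have any order. Fix $y_0\in(0,1)$, and let $0<b\le\min(y_0,1-y_0)/2$. Consider

$$\check f_n\in\arg\min_{\phi\in\mathcal F_n}\big[\mathbb E_n\{K_b(Y-y_0)-\phi(\mathbf X)\}^2+\mathrm{pen}(\phi)\big].\tag{5.1}$$

The bandwidth, the class $\mathcal F_n$ and the penalty are deterministic. They may depend on $n$ and on all parameters of $\mathcal P$. The minimizer is selected as a function of the pairs $(\mathbf X_i,K_b(Y_i-y_0))$.

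**Theorem 4.** *Under the conditions of Theorem 3 with $q\ge1$, every estimator of the form (5.1) satisfies, for all large $n$,*

$$\sup_{\mathcal P}\ \mathbb E\|\check f_n-f_*(y_0\mid\cdot)\|_2^2\gtrsim n^{-2/(2+1/\alpha+\rho)}.$$

The proof is in Section S8. We have $1/\alpha+\rho>\kappa$ exactly when $\gamma>1$ and $\rho>k/\gamma$. Throughout this region, (3.4) improves on (5.1) by a power of $n$.

**Corollary 2.** *Let $q=1$, $t_1=d\ge2$, $d_1=k\le d$ and $\alpha=\gamma=\beta_1=\beta\le M$.*

1. *If $k\le d-1$ and $\beta>d/(d-1)$, the minimax rate is $n^{-2\beta/(2\beta+d)}$, and $\hat f_n$ attains it uniformly in $y$. Every estimator (5.1) has maximal risk at least of order $n^{-2\beta/(2\beta+d+1)}$.*

2. *If $k=d$ or $\beta<d/(d-1)$, the minimax rate is polynomially slower than $n^{-2\beta/(2\beta+d)}$.*

This follows from Theorems 2–4, because here $\beta\kappa=\max\{k+1,\ 1+d/\beta,\ d\}$. For example, with $d=3$, $k=2$ and $\beta=2$, the multilevel rate is $n^{-4/7}$, while a single bandwidth gives at best $n^{-1/2}$.

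## 6. Related Work

### 6.1 Nonparametric Regression with Neural Networks

Schmidt-Hieber (2020) obtained the regression exponent $\rho$ for compositions. We use his construction of hard feature maps in Section S7. Logarithm-free regression rates for ReLU networks were proved by Ou and Bölcskei (2024) for univariate Lipschitz functions, and by Nagler (2026) for Hölder classes on cubes. Nagler and Langer (2026) treat compositions on sets of low Minkowski dimension.

Lemma 3 is a variant of these approximation results, proved in the form we need. It uses the coding idea of Kolmogorov and Tikhomirov (1959), bit extraction (Bartlett, Maiorov and Meir, 1998), and techniques of Yarotsky (2017, 2018) and Siegel (2023). Lemma 2 follows the usual argument for penalized model selection (Barron, Birgé and Massart, 1999).

Juditsky, Lepski and Tsybakov (2009) studied two-layer composite functions under sup-norm loss in Gaussian white noise. When $\alpha=\gamma$ and $h$ is a scalar Hölder function, $\kappa_2$ has the same form as an exponent in their lower bound. Their model, loss and estimator differ from ours.

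### 6.2 Kernel and Series Methods for Conditional Densities

Kernel responses were used by Fan, Yao and Tong (1996). The exponent $2\beta/(2\beta+d+1)$ is classical for integrated losses; see Efromovich (2007) and Li, Neykov and Balakrishnan (2022). Bertin, Lacour and Rivoirard (2016) study the opposite mixed loss, with $\mathbf x$ fixed and $y$ integrated out.

Estimating basis coefficients by separate regressions is the FlexCode method of Izbicki and Lee (2017), who also suggest wavelets. Our estimator is an instance of that scheme. The new ingredient is the choice of network size level by level, justified by (3.2), together with the resulting minimax theory. The allocation resembles multilevel Monte Carlo (Giles, 2008), and discarding a whole coefficient function resembles block thresholding (Cai, 1999).

### 6.3 Deep Learning for Conditional Densities

Dai, Fan, Gu and Mukherjee (2025) and Lang, Liu and Qin (2026) prove rates under composition assumptions, for losses integrated over the response. Consider a jointly $\gamma$-Hölder function $g$ of $y$ and $k$ features, with all smoothness indices at least one and the density bounded away from zero. The integrated rate of Dai et al. then corresponds to $\max(\kappa_1,\kappa_3)$, up to logarithms. Theorem 3 shows that such rates need not carry over to a fixed response. For $\alpha=\gamma=5/4$, $k=1$ and $\rho=2$, the integrated rate is $n^{-1/2}$, whereas the fixed-response minimax rate is $n^{-5/11}$.

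## 7. Conclusion and Discussion

We have determined the minimax exponent for a conditional density at a fixed response when the covariates act through compositional features. One normalized multilevel estimator attains it for all responses simultaneously, while a single bandwidth can be polynomially worse.

We have not closed the $\log^2n$ gap at critical parameters, and we do not treat features that themselves depend on $y$. Our guarantee for varying responses concerns (3.4), not the augmented-sample estimator of He et al. As in their paper, the results concern global empirical minimizers, and the constants may depend on the ambient dimension.

## Supplementary Material

### S1. Proof of Lemma 1

On each dyadic interval of length $2^{-j}$, the function $g(\cdot,\mathbf u)$ is within $Ca_j$ of a Taylor polynomial of degree less than $M$. The projection onto $\mathcal V_J$ acts separately on each interval of length $2^{-J}$ and reproduces such polynomials. Its operator norm for the sup-norm depends only on $M$. This proves the first claim.

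Put $G_\lambda(\mathbf u)=2^j\int\psi_\lambda(y)g(y,\mathbf u)\,dy$, so that $\theta_\lambda=G_\lambda\circ h$. Differentiation under the integral and (3.1) give $G_\lambda\in\mathcal H^\gamma$. For $j\ge1$, the function $\psi_\lambda$ is orthogonal to the Taylor polynomial, so $\|G_\lambda\|_\infty\lesssim a_j$. For $j=0$ this bound is immediate.

Let $\gamma>1$ and $r=a_j^{1/\gamma}\le1$. Given $\mathbf u$, choose a cube of side $r$ in $[0,1]^{d_q}$ that contains it. On this cube, the Taylor polynomial $P$ of $G_\lambda$ at $\mathbf u$ satisfies $|P|\lesssim a_j+r^\gamma=2a_j$. Rescaling and equivalence of norms on polynomials of fixed degree give $|\nabla G_\lambda(\mathbf u)|=|\nabla P(\mathbf u)|\lesssim a_j/r$. This is (3.2). ∎

### S2. Proof of Lemma 2

*Covering numbers.* A network in $\mathcal F(W,T)$ has at most $4W^2T$ parameters. Put $H=2(W+1)$. By induction, the activations in layer $l$ are bounded by $H^l$, and changing every parameter by at most $v$ changes them by at most $lH^lv$. Discretize the parameters with spacing $\{n(T+1)H^{T+1}\}^{-1}$. This gives a $1/n$-net of $\mathcal F(W,T)$ in sup-norm with at most $\exp\{C_0\Delta(W,T)\}$ elements, where $C_0$ is absolute. Also,

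$$\sum_{W,T}\exp\{-\Delta(W,T)\}\le\sum_{W,T\ge1}3^{-WT}\le1.$$

*Concentration.* Drop the index $\lambda$. Here constants depend only on $M$ and $B$. By (3.1), $|Z|\lesssim2^j$, $\mathbb E(Z^2\mid\mathbf X)\le B2^j$ and $|\theta|\le B$. Let

$$\ell_\phi=(Z-\phi)^2-(Z-\theta)^2=(\theta-\phi)(2Z-\phi-\theta).$$

Then $\mathbb E\ell_\phi=\|\phi-\theta\|_2^2$, $|\ell_\phi|\lesssim2^j$ and $\mathbb E\ell_\phi^2\lesssim2^j\mathbb E\ell_\phi$. By Bernstein's inequality, for fixed $\phi$ and $u>0$, with probability at least $1-2\exp(-u)$,

$$|(\mathbb E_n-\mathbb E)\ell_\phi|\le\tfrac12\|\phi-\theta\|_2^2+C2^ju/n.$$

Apply this to $\phi=0$ with $u=4\log n$, and to every element of each net with $u=(C_0+1)\Delta(W,T)+4\log n$. Replacing $\phi$ by a net element changes $\ell_\phi$ by $O(2^j/n)$. Hence, with probability at least $1-4n^{-4}$, all $\phi\in\mathcal F$ satisfy

$$|(\mathbb E_n-\mathbb E)\ell_\phi|\le\tfrac12\|\phi-\theta\|_2^2+C_12^j\{\Delta(\phi)+\log n\}/n.\tag{S.1}$$

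*Comparison.* Take $\tau_0=3C_1$, and fix $\phi\in\mathcal F$. If $\phi=\hat\theta=0$, the required inequality is trivial. Otherwise $\log n\le\Delta(\phi)+\Delta(\hat\theta)$. Then (3.3) and (S.1) give

$$\tfrac12\|\hat\theta-\theta\|_2^2\le\tfrac32\|\phi-\theta\|_2^2+\frac{2^j}n\Big[3C_1\{\Delta(\phi)+\Delta(\hat\theta)\}+\tau\{\Delta(\phi)-\Delta(\hat\theta)\}\Big].$$

The bracket is at most $2\tau\Delta(\phi)$. ∎

### S3. Proof of Theorem 1

There are fewer than $M2^J\le2Mn$ coefficients. So the bounds of Lemma 2 hold together with probability at least $1-8Mn^{-3}$. By (3.1) and the bounded overlap within each level,

$$\|\bar f_n-f_J\|_{\infty,2}\lesssim\sum_{j<J}\max_{\lambda\in\Lambda_j}\|\hat\theta_\lambda-\theta_\lambda\|_2.$$

This proves the bound for $\bar f_n$.

Let $N(\mathbf x)$ be the denominator in (3.4). Since $\int\bar f_n\,dy=1$ and $f_*\ge0$,

$$0\le N-1=\int\sigma(-\bar f_n)\,dy\le\int|\bar f_n-f_*|\,dy.$$

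Consequently,

$$|\hat f_n-f_*|\le\frac{|\sigma(\bar f_n)-f_*|+f_*(N-1)}N\le|\bar f_n-f_*|+B\int|\bar f_n-f_*|\,dy.$$

Minkowski's integral inequality gives $\|\hat f_n-f_*\|_{\infty,2}\le(1+B)\|\bar f_n-f_*\|_{\infty,2}$. ∎

### S4. Proof of Lemma 3

We describe networks as programs with a bounded number of real registers. A *step* replaces one register by an affine function of the registers with bounded coefficients, or by the ReLU of such a function. Store a register $z$ as $(\sigma(z),\sigma(-z))$, and implement a bounded coefficient by scaling down and then doubling. A program of $T$ steps then becomes a network of width $O(1)$ and depth $O(T)$ with parameters in $[-2,2]$.

Write $\mathrm{cl}(z)=\sigma(z)-\sigma(z-1)$. For integers $w$ and $a$, we have $\mathrm{cl}(w-a+1)=1\{w\ge a\}$.

*Step 1: tables.* Let $c:\{0,\dots,N\}\to\mathbb Z$, with $N\ge1$, have bounded initial value and bounded increments. We claim that $c(w)$ can be computed exactly in $O(\sqrt N)$ steps.

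The sequence $c-c(0)$ is a signed sum of boundedly many sequences with increments in $\{0,1\}$. So it suffices to treat $c(w)=\sum_{i\le w}\xi_i$, where $\xi_i\in\{0,1\}$ and $\xi_i=0$ for $i>N$. Put $R=\lceil\sqrt N\rceil$, and build $R$ in a register by repeated increments. Comparing $w$ with a counter that runs through $R,2R,\dots,R^2$ gives $a=\lfloor w/R\rfloor$ in $O(R)$ steps.

Any real table $v_0,\dots,v_R\in[0,R^2]$ can be evaluated at $a$ in $O(R)$ steps. To do so, let $m=\lceil\log_2R^2\rceil$, accumulate

$$2^{-m}v_0+\sum_{a'=1}^R2^{-m}(v_{a'}-v_{a'-1})1\{a\ge a'\},$$

and double the result $m$ times. In this way we retrieve $aR$, $c(aR)$ and $\vartheta=\sum_{i=1}^R\xi_{aR+i}4^{-i}$.

The leading digit of $\vartheta$ is $\mathrm{cl}(8\vartheta-1)$, because $\vartheta\ge1/4$ if that digit is one and $\vartheta\le1/12$ otherwise. For $i=1,\dots,R$, set $\xi\leftarrow\mathrm{cl}(8\vartheta-1)$ and $\vartheta\leftarrow4\vartheta-\xi$, and add $\sigma(\xi+1\{w-aR\ge i\}-1)$ to the register holding $c(aR)$. The result is $c(w)$.

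*Step 2: locating the input.* Let $L=1+\lceil\log_2(1/r)\rceil$. For a shift $\varsigma\in[0,1)$, put $\mathbf z_0=(\mathbf u+\varsigma\mathbf 1)/2\in[0,1)^D$. Define, coordinatewise,

$$\boldsymbol\xi_l=1\{\mathbf z_{l-1}\ge1/2\},\qquad\mathbf z_l=2\mathbf z_{l-1}-\boldsymbol\xi_l,\qquad1\le l\le L.$$

Thus $\mathbf z_l$ is the local coordinate of $\mathbf z_0$ in its dyadic cube of level $l$.

With $m=\lceil\log_2(2DL/p)\rceil$, compute $\boldsymbol\xi_l$ as $\mathrm{cl}\{2^m(\mathbf z_{l-1}-1/2)\}$ in $O(m)$ steps. All these computations are exact unless a coordinate of some $\mathbf z_l$, $1\le l\le L$, lies in $[0,2^{1-m})$. If $\varsigma$ is uniform, then each such coordinate is uniform on $[0,1)$. By Fubini's theorem, for some fixed $\varsigma$ the exceptional inputs have $\mu$-measure at most $DL2^{1-m}\le p$. We use this shift and consider only the remaining inputs in $S$.

*Step 3: bounded integer coefficients.* Call a dyadic cube *occupied* if it contains $\mathbf z_0$ for some $\mathbf u\in S$. There are $N_l\lesssim2^{lt}$ occupied cubes of level $l\le L$.

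For an occupied cube $Q$ of level $l$, take the Taylor polynomial of $F$ of degree $s_0$ at a corresponding point of $S$. Express it in the local coordinate $\mathbf z_l$, and round its coefficients to multiples of $v_l=2^{-\lceil ls\rceil}$. Call the result $P_Q$. Then $|F-P_Q|\lesssim v_l$ at all points of $S$ that are mapped into $Q$.

Let $Q'$ be the parent of $Q$. By Taylor's theorem, the derivatives of order $i$ of the two Taylor polynomials differ by $O(2^{-l(s-i)})$ at the base point of $Q$. Hence $|P_Q-P_{Q'}|\lesssim v_l$ on all of $Q$. Moreover, $\mathbf z_{l-1}=(\mathbf z_l+\boldsymbol\xi_l)/2$, and $v_{l-1}/v_l$ is an integer. By equivalence of norms on polynomials,

$$P_Q-P_{Q'}=2^{-s_0}v_l\sum_{|\nu|\le s_0}c_{Q,\nu}\,\mathbf z_l^\nu\tag{S.2}$$

with uniformly bounded integers $c_{Q,\nu}$. This also holds at level zero if we set $P_{Q'}=0$. The sum of (S.2) over $l=0,\dots,L$, along the cubes containing $\mathbf z_0$, is within $O(r^s)$ of $F(\mathbf u)$.

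*Step 4: evaluation.* Give the root cube index zero. For a cube of level $l$ whose parent is occupied and has index $i$, define its *key* as

$$2^Di+\sum_{a=1}^D2^{a-1}\xi_{l,a}\in\{0,\dots,2^DN_{l-1}-1\}.$$

Define its *index* as the number of occupied cubes of level $l$ with a smaller key. Set $c_{Q,\nu}=0$ for unoccupied cubes. The index and the coefficients are integer functions of the key, with bounded initial values and increments. By Step 1, they can be computed in $O(2^{lt/2})$ steps.

For products, we use the construction of Yarotsky (2017). Let $\Gamma(z)=2\sigma(z)-4\sigma(z-1/2)$, and let $\Gamma^{\circ i}$ be its $i$-fold iterate. Then $z-\sum_{i=1}^{m'}4^{-i}\Gamma^{\circ i}(z)$ is within $4^{-m'-1}$ of $z^2$ on $[0,1]$. By rescaling and polarization, a product of boundedly many bounded numbers can be computed to accuracy $r^s$ in $O(L)$ steps.

Thus (S.2) is evaluated with error $O(v_lr^s)$, and these errors sum to $O(r^s)$. The registers are reused from level to level. The total number of steps is

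$$\sum_{l\le L}O(2^{lt/2}+m+L)=O\big[r^{-t/2}+\log^2\{2/(rp)\}\big].\qquad∎$$

### S5. Proof of Lemma 4

Since $\eta\le a_j\le1$, we have $\eta^{1\vee(1/\gamma)}\le\delta\le\eta^{1/\gamma}$. By Lemma 1,

$$|\mathbf u-\mathbf u'|\lesssim\delta\quad\Longrightarrow\quad|G_\lambda(\mathbf u)-G_\lambda(\mathbf u')|\lesssim\eta.\tag{S.3}$$

Set $\delta_q=\delta$, $\delta_{l-1}=\delta_l^{1/(\beta_l\wedge1)}$ and $r_l=\delta_l^{1/\beta_l}=\delta^{1/\beta_l^*}$. Note that $\delta_{l-1}\le r_l$. Let $\mathbf U_l=h_l\circ\cdots\circ h_1(\mathbf X)$. We construct network outputs $\hat{\mathbf U}_l\in[0,1]^{d_l}$ such that $|\hat{\mathbf U}_l-\mathbf U_l|\lesssim\delta_l$ outside an event of probability $O(\eta^2)$.

Start with $\hat{\mathbf U}_0=\mathbf U_0=\mathbf X$. Given $\hat{\mathbf U}_{l-1}$, apply Lemma 3 to each coordinate of $h_l$ with $r=r_l$ and $p=\eta^2$. Take $\mu$ to be the law of the relevant inputs of $\hat{\mathbf U}_{l-1}$. Take $S$ to be the closed $Cr_l$-neighborhood, within the unit cube, of the projected set in Assumption 2. Clip the outputs to $[0,1]$. Outside an event of probability $O(\eta^2)$, the inputs lie in $S$ and

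$$|\hat{\mathbf U}_l-\mathbf U_l|\lesssim r_l^{\beta_l}+\delta_{l-1}^{\beta_l\wedge1}=2\delta_l.$$

Finally, apply Lemma 3 to $G_\lambda$ with $r=\eta^{1/\gamma}\ge\delta$, $p=\eta^2$, the law of $\hat{\mathbf U}_q$, and the $Cr$-neighborhood of $h(\mathbb S_{\mathbf X})$. Clip the output to $[-B,B]$, and call the composed network $\phi$. By (S.3), $|\phi-\theta_\lambda|\lesssim\eta$ outside an event of probability $O(\eta^2)$. Also $|\phi-\theta_\lambda|\le2B$ everywhere. Therefore $\|\phi-\theta_\lambda\|_2\lesssim\eta$.

All radii are bounded below by a fixed power of $\eta$. So the logarithmic terms in Lemma 3 are $O(\eta^{-k/(2\gamma)})$. Since $r_l^{-t_l}\le\delta^{-\rho}$, the network has width $O(1)$ and depth $T\lesssim\eta^{-k/(2\gamma)}+\delta^{-\rho/2}$. The claim follows from $\Delta(\phi)\lesssim T^2+\log^2n$. ∎

### S6. Proof of Theorem 2

Put $\epsilon=n^{-1/(2+\kappa)}$. We bound the terms in Theorem 1. Since $\kappa\ge1/\alpha$, the truncation error is $O(n^{-\alpha})=O(\epsilon)$. At levels with $a_j<\epsilon$, take $\phi=0$. By Lemma 1, these levels contribute $O(\epsilon)$ in total.

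At levels with $a_j\ge\epsilon$, put $\eta_j=\eta_{j,1}\vee\eta_{j,2}$, where

$$\eta_{j,1}=(2^j/n)^{1/(2+k/\gamma)},\qquad\eta_{j,2}=\begin{cases}(2^j/n)^{1/(2+\rho/\gamma)},&\gamma\le1,\\[2pt](a_j^{\kappa_3-\kappa_2}/n)^{1/(2+\rho)},&\gamma>1.\end{cases}$$

Because $2^j=a_j^{-1/\alpha}$ and $\epsilon\le a_j\le1$,

$$\frac{2^j}n\le\epsilon^{2+\kappa-1/\alpha}\le\epsilon^{2+(k\vee\rho)/\gamma},\qquad\frac{a_j^{\kappa_3-\kappa_2}}n\le\epsilon^{2+\kappa}\max(1,\epsilon^{\kappa_3-\kappa_2})\le\epsilon^{2+\rho}.\tag{S.4}$$

Hence $\eta_j\le\epsilon\le a_j$, and Lemma 4 applies with $\eta=\eta_j$. For $\gamma>1$, its parameter $\delta$ satisfies $2^j\delta^{-\rho}=a_j^{\kappa_3-\kappa_2}\eta_j^{-\rho}$. In both cases, the definition of $\eta_j$ gives

$$2^j(\eta_j^{-k/\gamma}+\delta^{-\rho})/n\le2\eta_j^2.$$

Level $j$ therefore contributes at most a constant times

$$\eta_{j,1}+\eta_{j,2}+(2^j/n)^{1/2}\log n.$$

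By (S.4), the last terms sum to $O(\epsilon^{1+k/(2\gamma)}\log n)=O(\epsilon)$. The sequences $\eta_{j,1}$ and $\eta_{j,2}$ are geometric in $j$ and bounded by $\epsilon$ on these levels. Each has sum $O(\epsilon)$ unless its ratio is one.

The ratio is one only for $\eta_{j,2}$ with $\kappa_2=\kappa_3$. In that case the sum is at most $Jn^{-1/(2+\rho)}$. This is $O(\epsilon)$ if $\kappa_1>\kappa_3$, and it is $O(\epsilon\log n)$ at critical parameters.

Finally, $0\le\hat f_n\lesssim\log n$ always. So the exceptional event of Theorem 1 adds only $O(n^{-3}\log^2n)$ to the risk. ∎

### S7. Proofs of Theorem 3 and Corollary 1

*A testing bound.* Fix an even function $\zeta\in C_c^\infty(-1,1)$ with $\zeta(0)=1$ and $\int\zeta=0$. Put $\zeta_b(y)=\zeta\{(y-y_0)/b\}$. There is $b_0\in(0,1]$, depending on $y_0$, such that $\int_0^1\zeta_b=0$ for all $b\le b_0$. For $y_0\in\{0,1\}$, this uses the symmetry of $\zeta$. Consider the family

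$$f_\omega(y\mid\mathbf x)=1+c\,\epsilon\,\zeta_b(y)\sum_{i=1}^N\omega_iw_i(\mathbf x),\qquad\omega\in\{0,1\}^N.\tag{S.5}$$

Here $\epsilon\le1$, $0\le w_i\le1$, the sets $\{w_i>0\}$ are disjoint, and $\|w_i\|_2^2\asymp1/N$. For small $c$, these are conditional densities with values in $[1/2,3/2]$. We claim that

$$n\epsilon^2b\lesssim N\quad\Longrightarrow\quad\inf_{\tilde f}\max_\omega\mathbb E_\omega\|\tilde f-f_\omega(y_0\mid\cdot)\|_2^2\gtrsim\epsilon^2.\tag{S.6}$$

Suppose that $\omega$ and $\omega'$ differ only in coordinate $i$. Bound the Kullback–Leibler divergence of one observation by its chi-square divergence. The divergence between the two sample laws is then at most

$$2nc^2\epsilon^2\|w_i\|_2^2\int\zeta_b^2\le C.$$

By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), this implies that every estimator of $\omega$ has maximal expected Hamming error at least $N\exp(-C)/4$. Given $\tilde f$, estimate $\omega_i$ by choosing the nearer of the two candidates in $L_2(P_{\mathbf X})$ on $\{w_i>0\}$. Each wrong choice forces a squared error of at least $c^2\epsilon^2\|w_i\|_2^2/4$ on that set. This proves (S.6).

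*Bumps.* Let $P_{\mathbf X}$ be uniform. For an integer $t$, fix a nonzero $\varphi\in C_c^\infty((0,1)^t)$ with $0\le\varphi\le1$. For an integer $m$, let $\varphi_1,\dots,\varphi_{m^t}$ be its rescaled copies on the grid of mesh $1/m$. Every sum $\sum_i\omega_i\varphi_i$ has $s$-Hölder norm $O(m^s)$. Coordinate maps and the zero function are admissible components in every layer, since $t_l\ge1$.

*Hard feature maps.* Let $q\ge1$, choose $l$ with $\rho=t_l/\beta_l^*$, and put $\pi=\beta_l^*/\beta_l$. Given $\delta\in(0,1]$, use bumps with $t=t_l$ and $m=\lceil\delta^{-1/\beta_l^*}\rceil$.

The layers before $l$ pass on the first $t_l$ coordinates. Layer $l$ outputs $(c_1\delta)^{1/\pi}\sum_i\omega_i\varphi_i$ in its first coordinate, which belongs to $\mathcal H^{\beta_l}$ for a small constant $c_1\in(0,1)$. Each later layer $l'$ applies $u\mapsto u^{\beta_{l'}\wedge1}$ to the first coordinate. All other outputs are zero. This gives admissible maps

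$$h_\omega=\Big(c_1\delta\sum_{i=1}^N\omega_i\varphi_i^\pi,\ 0,\dots,0\Big),\qquad N=m^{t_l}\ge\delta^{-\rho}.\tag{S.7}$$

Their ranges have dimension at most $1\le k$.

*Three families.* In family $a=1,2,3$ below, take $\epsilon=n^{-1/(2+\kappa_a)}$.

1. Let $h$ pass on the first $k$ coordinates and set the others to zero. Use bumps with $t=k$ and $m=\lceil\epsilon^{-1/\gamma}\rceil$. Put $b=\epsilon^{1/\alpha}$ and
$$g_\omega(y,\mathbf u)=1+c\,\epsilon\,\zeta_b(y)\sum_i\omega_i\varphi_i(u_1,\dots,u_k).$$
Then (S.5) holds with $w_i=\varphi_i$, and $N\ge\epsilon^{-k/\gamma}=n\epsilon^2b$.

2. Use (S.7) with $\delta=\epsilon^{1/\gamma}$. Put $b=\epsilon^{1/\alpha}$ and
$$g(y,\mathbf u)=1+c\,\epsilon\,\zeta_b(y)\sin(u_1/\delta).$$
Then (S.5) holds with $w_i=\sin(c_1\varphi_i^\pi)$, and $N\ge\epsilon^{-\rho/\gamma}=n\epsilon^2b$.

3. Use (S.7) with $\delta=\epsilon$. Put $b=b_0$ and
$$g(y,\mathbf u)=1+c\,\zeta_{b_0}(y)u_1.$$
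Then (S.5) holds with $w_i=c_1\varphi_i^\pi$, and $N\ge\epsilon^{-\rho}=n\epsilon^2$.

In the first two families, $b\le b_0$ for large $n$, and the $\alpha$-Hölder norm of $g-1$ in $y$ is $O(c\epsilon b^{-\alpha})=O(c)$. Its $\gamma$-Hölder norm in $\mathbf u$ is $O(c\epsilon m^\gamma)=O(c)$ in the first family and $O(c\epsilon\delta^{-\gamma})=O(c)$ in the second. In the third family, $g-1$ is $c$ times a fixed smooth function. So all three families lie in $\mathcal P$ when $c$ is small.

By (S.6), the minimax risk is at least of order $n^{-2/(2+\kappa_a)}$ for each $a$. If $q=0$, then $\kappa=\kappa_1$ and only the first family is needed. This proves Theorem 3. ∎

*Proof of Corollary 1.* For the upper bound, apply Theorem 2 with $q=0$, $\alpha=\gamma=\beta$, $k=d_{\mathcal M}$, and $A$ depending on $\mathcal M$. These parameters are noncritical, and $\kappa=(d_{\mathcal M}+1)/\beta$.

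For the lower bound, let $P_{\mathbf X}$ be the normalized volume on $\mathcal M$. Put $\epsilon=n^{-\beta/(2\beta+d_{\mathcal M}+1)}$ and $b=\epsilon^{1/\beta}$. Small balls of radius $b$ centered on $\mathcal M$ have probability of order $b^{d_{\mathcal M}}$. We can therefore choose $N\asymp b^{-d_{\mathcal M}}$ points $\mathbf x_i\in\mathcal M$ at mutual distances at least $2b$.

Let $w_i(\mathbf x)=w\{(\mathbf x-\mathbf x_i)/b\}$, where $w$ is a smooth $[0,1]$-valued function supported in the open unit ball and equal to one on the ball of radius $1/2$. For small $c$, the densities (S.5) belong to $\mathcal H^\beta$ jointly in $(\mathbf x,y)$. Since $n\epsilon^2b\asymp N$, (S.6) applies. The uniform loss dominates the loss at $y_0$, so both minimax risks have the stated order. ∎

### S8. Proof of Theorem 4

Put $\epsilon=n^{-1/(2+1/\alpha+\rho)}$.

*Case 1: $b\le\epsilon^{1/\alpha}$.* Use the third family of Section S7 with this $\epsilon$, so that $N\ge\epsilon^{-\rho}$. Let $I=[y_0-b,y_0+b]$, whose length is at most $1/2$. The estimator depends on the data only through the sample in which all responses outside $I$ are merged into one point. For one such observation, the chi-square divergence between hypotheses that differ in coordinate $i$ is at most

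$$2c^2\epsilon^2\|w_i\|_2^2\bigg\{\int_I\zeta_{b_0}^2+\frac{(\int_I\zeta_{b_0})^2}{1-|I|}\bigg\}\lesssim\frac{\epsilon^2b}N\le\frac1n.$$

The proof of (S.6) now gives a maximal risk of at least order $\epsilon^2$.

*Case 2: $b>\epsilon^{1/\alpha}$.* The functionals $\chi(0)$, $\int\chi$ and $\int K\chi$ are linearly independent on $C_c^\infty(-2,2)$. Choose $\chi$ in this space with

$$\chi(0)=1,\qquad\int\chi=0,\qquad\int K\chi=-1.$$

Let $P_{\mathbf X}$ be a point mass at $\mathbf x_0$. Consider the densities $f^0=1$ and $f^1(y)=1+cb^\alpha\chi\{(y-y_0)/b\}$, which do not depend on $\mathbf x$. Both laws lie in $\mathcal P$ when $c$ is small.

Draw independent samples from the two laws, and let $\bar Z^0$ and $\bar Z^1$ be the sample means of $K_b(Y-y_0)$. Their expectations are $1$ and $1-cb^\alpha$, and their variances are $O\{1/(nb)\}$. Since $nb^{1+2\alpha}\ge\epsilon^{-\rho}\to\infty$, Chebyshev's inequality gives $\bar Z^1<\bar Z^0$ with probability at least $1/2$ for large $n$.

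Up to a term free of $\phi$, the criterion in (5.1) equals $\phi(\mathbf x_0)^2-2\bar Z\phi(\mathbf x_0)+\mathrm{pen}(\phi)$. Adding the optimality inequalities for the two fits gives

$$(\bar Z^1-\bar Z^0)\{\check f_n^1(\mathbf x_0)-\check f_n^0(\mathbf x_0)\}\ge0.$$

On the event $\bar Z^1<\bar Z^0$, we thus have $\check f_n^1(\mathbf x_0)\le\check f_n^0(\mathbf x_0)$, whereas $f^1(y_0)=f^0(y_0)+cb^\alpha$. The two squared errors then sum to at least $c^2b^{2\alpha}/2$. Hence one of the two risks is at least $c^2\epsilon^2/8$. ∎

## References

Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM Journal on Mathematical Analysis 24*, 246–262.

Barron, A., L. Birgé, and P. Massart (1999). Risk bounds for model selection via penalization. *Probability Theory and Related Fields 113*, 301–413.

Bartlett, P. L., V. Maiorov, and R. Meir (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation 10*, 2159–2173.

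Bertin, K., C. Lacour, and V. Rivoirard (2016). Adaptive pointwise estimation of conditional density function. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 52*, 939–980.

Cai, T. T. (1999). Adaptive wavelet estimation: A block thresholding and oracle inequality approach. *The Annals of Statistics 27*, 898–924.

Dai, D., J. Fan, Y. Gu, and D. Mukherjee (2025). CINDES: Classification induced neural density estimator and simulator. arXiv:2510.00367.

Efromovich, S. (2007). Conditional density estimation in a regression setting. *The Annals of Statistics 35*, 2504–2535.

Fan, J., Q. Yao, and H. Tong (1996). Estimation of conditional densities and sensitivity measures in nonlinear dynamical systems. *Biometrika 83*, 189–206.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research 56*, 607–617.

He, C., Y. Gao, L. Zhu, and J. Huang (to appear). Conditional density estimation with deep neural networks. *Statistica Sinica*. doi:10.5705/ss.202025.0144.

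Izbicki, R. and A. B. Lee (2017). Converting high-dimensional regression to high-dimensional conditional density estimation. *Electronic Journal of Statistics 11*, 2800–2831.

Juditsky, A. B., O. V. Lepski, and A. B. Tsybakov (2009). Nonparametric estimation of composite functions. *The Annals of Statistics 37*, 1360–1404.

Kolmogorov, A. N. and V. M. Tikhomirov (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk 14*(2), 3–86.

Lang, J., Y. Liu, and J. Qin (2026). Deep conditional distribution estimation via nonparametric exponential tilt models. arXiv:2611.27664.

Li, M., M. Neykov, and S. Balakrishnan (2022). Minimax optimal conditional density estimation under total variation smoothness. *Electronic Journal of Statistics 16*, 3937–3972.

Nagler, T. (2026). Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

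Nagler, T. and S. Langer (2026). Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539.

Ou, W. and H. Bölcskei (2024). Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *The Annals of Statistics 48*, 1875–1897.

Siegel, J. W. (2023). Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *Journal of Machine Learning Research 24*(357), 1–52.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks 94*, 103–114.

Yarotsky, D. (2018). Optimal approximation of continuous functions by very deep ReLU networks. In *Proceedings of the 31st Conference on Learning Theory*, pp. 639–649.
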